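# ONLINE SERVING WITH PILOT CLUSTERS: HOW UNEVEN TRAFFIC MAKES COSTLY ADAPTATION LEARNABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A serving system can cut its costs by fine-tuning a small model on requests answered by a large one, but it learns whether the investment pays only after making it. On a single cluster of requests, this forces linear regret. We ask when clusters with similar learning curves can spare each other this cost. Each request supports at most one update, so a cluster can act as a pilot for another only if it receives traffic faster. For every vector $p$ of arrival probabilities and every metric $d$ bounding the differences between curves, we show that the minimax regret over $T$ rounds is, up to logarithmic factors,
$$T\sum_k p_k\min_j\Big\{d(j,k)+\frac{p_k}{p_j}\Big\}+\sum_k\min\{p_kT,(p_kT)^{2/3}\}.$$
One algorithm attains this rate for all monotone curves without knowing $p$. Quantile clusters are therefore the worst case: their regret is linear even when all curves coincide. If the curves are Lipschitz in a difficulty score and the horizon is long, the best division of the score into $K$ bins has regret $\Theta(TK^{-1/\varphi^2})$, where $\varphi$ is the golden ratio.

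## 1 INTRODUCTION

Answering every request with a large language model is expensive. A small model is cheaper, and it can be trained on the large model's answers as traffic arrives. Anonymous (2027) formalizes this as an online problem in which requests fall into clusters and each cluster has its own unknown learning curve. That work proves that the worst-case regret is linear, because a curve that is about to flatten looks the same as one that will keep improving.

The proof uses a single cluster. A deployed system may have many, and they are often related. In the experiments of Anonymous (2027), for example, they are quartiles of one difficulty score. This suggests a question: **when can one cluster tell us whether another is worth fine-tuning?**

The obstacle is timing. A cluster advances along its curve by at most one update per request. If all clusters receive traffic at the same rate, none can get far enough ahead to inform the others, however similar they are. A useful *pilot* for cluster $k$ must be both similar to $k$ and much busier. The pilot faces the same decision on a larger share of the traffic, so it needs a pilot of its own.

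We show that these two requirements, together with the cost of estimating each cluster's initial losses, determine the minimax regret. We then find the clusterings that minimize it. The best ones form a hierarchy of pilots, with bin widths whose exponents obey a Fibonacci recurrence.

We make the following contributions:

- We prove lower bounds for every traffic distribution and every similarity metric. They hold for linear-then-flat curves, even if the arrival sequence is revealed in advance.
- We give an algorithm that matches them up to logarithmic factors. It needs no knowledge of the traffic and no shape assumption beyond monotonicity, and its bound does not grow with the number of updates the oracle makes.
- We determine the best binning of a one-dimensional score. For long horizons, allowing one, two, three or four bin widths gives regret of order $T$, $TK^{-1/3}$, $TK^{-3/8}$ or $TK^{-8/21}$. The unrestricted optimum has order $TK^{-(3-\sqrt5)/2}$.

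### 1.1 Related Work

**Costly adaptation and rising bandits.** We take the actions, feedback and oracle from Anonymous (2027). That paper treats clusters separately. For the linear-then-flat curves of Xia et al. (2024), it states a bound $\widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega)$, where $B^\star$ counts the oracle's updates and $\omega$ is a window length. This is linear when the oracle trains on a constant fraction of requests. Rising bandits (Heidari et al., 2016; Metelli et al., 2022) use concavity to extrapolate each arm's own curve. Fiandri et al. (2024) prove a linear lower bound for them, and a $T^{2/3}$ lower bound caused by noise. We borrow from these works the device of curves that agree on a long prefix.

**Sharing information across tasks.** Predicting one training run from others is established practice in hyperparameter search (Swersky et al., 2014). Guo & Brunskill (2015) study concurrent reinforcement learning, and Wang et al. (2021) study concurrent bandits with a known dissimilarity bound. There, tasks that advance at equal speed gain from pooling samples. In our problem equal speeds leave the regret linear, and one pilot per cluster is nearly optimal. A recent preprint (arXiv:2612.24009) compares simultaneous and staggered commitment to shortlists across related bandits.

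**Binning a context space.** Equal bins suffice for nonparametric bandits with covariates (Rigollet & Zeevi, 2010). Under batch constraints, Jiang & Ma (2024) show that static bins can be suboptimal and shrink them over time. Here the widths must vary across space, although the traffic density and smoothness are uniform. To our knowledge, neither the traffic-dependent rate nor the optimal binning has appeared before.

## 2 PROBLEM SETUP

There are $T\ge2$ rounds and $K\le T$ clusters. The cluster $k_t$ of each request is drawn independently from a distribution $p$ with positive entries. Let $A_k(t)$ count the requests of cluster $k$ in the first $t$ rounds. Write $T_k=A_k(T)$ and $H_k=p_kT$ for its realized and expected volumes.

After seeing $k_t$, the learner serves with the large model ($L$), serves with the small model ($m$), or serves with the large model and makes one update for that cluster ($F$). An update has known cost $c\in(0,1]$. All unspecified constants depend only on $c$.

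### 2.1 Feedback and Loss Model

On cluster $k$, the large model has unknown mean loss $\ell_k\in[0,1]$. After $n$ updates on that cluster, the small model has unknown mean loss $M_k(n)\in[0,1]$, which is nonincreasing in $n$. If $n_k$ is the current number of updates, the three actions have mean losses $\ell_k$, $M_k(n_k)$ and $\ell_k+c$.

The learner observes its loss with noise. The $n$-th update also reveals a validation value $Y_{k,n}$, equal to $M_k(n)$ plus noise. All noise terms are independent standard Gaussians.

Let $f_k(n)=M_k(0)-M_k(n)$ be the improvement from $n$ updates. Given a known pseudometric $d$ on the clusters, let $\mathcal C_d$ be the class of instances with
$$|f_j(n)-f_k(n)|\le d(j,k)\qquad\text{for all }j,k,n.$$
The levels $\ell_k$ and $M_k(0)$ may differ freely across clusters, and training one cluster never changes another. Taking $d(j,k)=1$ for $j\ne k$ imposes no restriction. Taking $d\equiv0$ gives a common improvement curve.

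### 2.2 Benchmark and Regret

We measure performance by the saving over always playing $L$. Put $g_k(n)=[\ell_k-M_k(n)]_+$. Making $N$ updates at the start and then using the better model saves
$$v_k(N)=(T_k-N)g_k(N)-cN.$$
The oracle saves $V_k^\star=\max_{0\le N\le T_k}v_k(N)$. Let $V_k$ be the learner's saving in mean loss on cluster $k$, and define
$$\mathrm{Reg}_k=V_k^\star-V_k,\qquad \mathrm{Reg}(T)=\mathbb E\sum_k\mathrm{Reg}_k .$$
This is the regret of Anonymous (2027). A learner that makes $N$ updates on cluster $k$ has $V_k\le v_k(N)$. Each round saves between $-1$ and $1$, so $0\le\mathrm{Reg}_k\le2T_k$.

Let $\mathcal R=\inf_{\mathcal A}\sup_{\mathcal C_d}\mathrm{Reg}(T)$ be the minimax regret, where the algorithm $\mathcal A$ may depend on $p$. Define the *lag* of cluster $k$ by
$$\lambda_k=\min_j\Big\{d(j,k)+\frac{p_k}{p_j}\Big\}\le1 .$$
The first term is the error from using cluster $j$ as a pilot. The second is the fraction of the horizon that $j$ needs to make $H_k$ updates. Our bounds involve
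$$\Lambda=\sum_kp_k\lambda_k,\qquad S=\sum_k\min\{H_k,H_k^{2/3}\}.$$

## 3 LOWER BOUND

A cluster must learn its own loss levels and the later part of its curve. Both are needed early, since training and waiting can each turn out to be a mistake. Appendix A proves the results of this section using only linear-then-flat curves. The proofs allow the learner to see the arrival sequence in advance.

### 3.1 Calibration Lower Bound

No other cluster carries information about $\ell_k$. Estimating it to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ requests, while a wrong decision can cost about $\varepsilon H_k$. The two costs balance at $H_k^{2/3}$.

**Theorem 1.** *There is a constant $c_0>0$ such that, for all $p$, $d$ and $x\ge1$,*
$$\mathcal R\ge c_0\,x^{-1/3}\sum_{k:\,H_k\le x}H_k .$$

### 3.2 Traffic-Dependent Lower Bound

If a cluster has a large lag, its plateau can be changed without changing the curve of any cluster fast enough to reveal it in time. The proof does this simultaneously for clusters of comparable volume.

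**Theorem 2.** *There is a constant $c_0>0$ such that, for all $p$, $d$ and $x\ge150\log(4K)$,*
$$\mathcal R\ge c_0\sum_{k:\,x\le H_k<2x}H_k\lambda_k .$$

The condition on $x$ makes it unlikely that a slow cluster gets far ahead by luck. Combining the volume ranges gives one bound.

**Corollary 1.** *For all $p$ and $d$, $\ \mathcal R=\Omega\big((T\Lambda+S)/\log(2K)\big)$.*

## 4 ALGORITHM

Each cluster passes through three stages:

- *Calibration*, which estimates its initial losses and its volume.
- *Scouting*, which trains on every request while looking for a pilot.
- *Commitment*, which plans the remaining updates from the pilot's curve.

**Algorithm 1** Fine-Tuning with Pilot Clusters

Input: horizon $T$, cost $c$, metric $d$. Set $\iota=24\log T$ and start all clusters in calibration. For $t=1,\dots,T$:

1. Observe $k_t$. If it is calibrating, alternate between $L$ and $m$. If it is scouting, play $F$. If it has committed, follow its plan.
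2. Move each calibrating cluster $k$ with $A_k(t)\ge\iota(T/t)^2$ to scouting, and compute its volume estimate $\widehat T_k$.
3. For each scouting cluster $k$, check whether some $j$ has $n_j\ge\widehat T_k$ and $d(j,k)\le t/T$. If so, commit $k$ with any such $j$ as its pilot.

### 4.1 Calibration

Let $t_k$ be the round in which cluster $k$ leaves calibration. It records
$$\omega_k=A_k(t_k),\qquad \widehat T_k=\omega_kT/t_k,$$
and the sample means $\widehat\ell_k$ and $\widehat M_k$ of its $L$ and $m$ observations. The stopping rule balances the estimation error against the fraction of the horizon already used.

### 4.2 Scouting

The search radius $t/T$ grows with time, so a cluster accepts a less similar pilot as the cost of waiting accumulates.

No cluster is assigned to be a pilot, and the best pilot for $k$ may stop training early. It can do so only after finding a pilot of its own. By the triangle inequality, that pilot soon becomes available to $k$ as well.

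### 4.3 Commitment

Suppose $k$ commits with pilot $j$. On the grid of multiples of $\omega_k$ in $[0,\widehat T_k]$, set $\widehat f(0)=0$ and
$$\widehat f(n)=\widehat M_j-\frac1{\omega_k}\sum_{i=n-\omega_k+1}^{n}Y_{j,i}\qquad(n>0).$$
Let $\widetilde g(n)=\widehat\ell_k-\widehat M_k+\widehat f(n)$, and let $\widehat g(n)$ be this value clipped to $[0,1]$. Choose a grid point $\widehat N$ maximizing
$$\widehat v(n)=(\widehat T_k-n)\widehat g(n)-cn.$$
The plan is to play $F$ while $n_k<\widehat N$. After that, the cluster plays $m$ if $\widehat g(\widehat N)>0$ and $L$ otherwise.

### 4.4 Regret Analysis

**Theorem 3 (Traffic-adaptive regret bound).** *For every $p$ and every instance in $\mathcal C_d$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)=O\big(T\Lambda+S\log^{1/3}T\big).$$
*Hence $\mathcal R=\widetilde\Theta(T\Lambda+S)$. The same rate holds if the curves are restricted to be convex or linear-then-flat.*

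*Proof sketch.* Put $e_k=\lambda_k+(\iota/H_k)^{1/3}$.

*Waiting.* Cluster $k$ commits by round $O(e_kT)$, having received $O(e_kH_k)$ requests.

*Estimation.* At that time, the distance to its pilot and all sampling errors are $O(e_k)$.

*Discretization.* By monotonicity, averaging over a window shifts the curve by at most $\omega_k=O(e_kH_k)$ updates.

Each source of error costs $O(e_kH_k)$. Appendix B gives the full proof. □

## 5 CLUSTER DESIGN

We use the characterization to answer three questions analytically:

- **RQ1** How do quantile clusters perform?
- **RQ2** How much does naturally skewed traffic help?
- **RQ3** Which binning of a difficulty score has the least regret?

### 5.1 RQ1: How do quantile clusters perform?

Exact quantiles give $p_k=1/K$, so $\lambda_k=1$ for every metric. Theorem 2 with $x=T/K$ yields $\mathcal R=\Theta(T)$ whenever $T\ge150K\log(4K)$. This holds even if the learner knows that all improvement curves are identical. Approximate quantiles do little better: if all volumes are within a factor $\kappa$, then $\Lambda\ge1/\kappa$.

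### 5.2 RQ2: How much does naturally skewed traffic help?

For $d\equiv0$ we have $\Lambda=\sum_kp_k^2/\max_kp_k$. Under Zipf traffic $p_k\propto k^{-\alpha}$ with $0\le\alpha\le1$, this gives
$$\mathcal R=\widetilde\Theta\big(TK^{-\min\{\alpha,1-\alpha\}}+S\big).$$
Moderate skew is best. Nearly uniform traffic provides no fast pilot, while very skewed traffic puts many requests in clusters that have no pilot.

### 5.3 RQ3: Which binning of a difficulty score has the least regret?

Normalize the score to be uniform on $[0,1]$. A *binning* is a partition of $[0,1]$ into intervals. Let $p_k$ be the width of bin $k$, and let $d(j,k)$ be the distance between the midpoints of bins $j$ and $k$. The similarity condition holds, for example, if each $f_k$ is the bin average of a curve that is 1-Lipschitz in the score.

Let $\mathrm{Fib}_n$ be the Fibonacci numbers, with $\mathrm{Fib}_0=0$ and $\mathrm{Fib}_1=1$.

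**Theorem 4 (Optimal binning).** *Let $q\ge1$ and $\beta=\mathrm{Fib}_{2q}/\mathrm{Fib}_{2q+2}$. Let $\mathcal R^{\rm opt}$ be the infimum of $\mathcal R$ over binnings with at most $K$ bins and at most $q+1$ distinct widths. There are constants $c_1,C>0$, independent of $q$, such that*
$$c_1\Big(K^{-\beta}+T^{-\frac{\beta}{1+3\beta}}\Big)\le\frac{\mathcal R^{\rm opt}}T\le C\Big(K^{-\beta}+\Big(\frac T{\log T}\Big)^{-\frac{\beta}{1+3\beta}}\Big).$$
*With no restriction on the widths, the same bounds hold with $\beta=\varphi^{-2}=(3-\sqrt5)/2$.*

For $T/\log T\ge K^{1+3\beta}$, the bounds match up to constants.

Table 1: Minimax regret under the best binning.

| Distinct widths | At most $K$ bins, long horizon | Best $K$, up to logarithms |
|---|---|---|
| 1 (quantiles) | $T$ | $T$ |
| 2 | $TK^{-1/3}$ | $T^{5/6}$ |
| 3 | $TK^{-3/8}$ | $T^{14/17}$ |
| 4 | $TK^{-8/21}$ | $T^{37/45}$ |
| Unrestricted | $TK^{-1/\varphi^2}$ | $T^{(3+\varphi)/(4+\varphi)}\approx T^{0.822}$ |

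To see where the recurrence comes from, arrange the bins in tiers, with width $\sigma_i$ and lag $\delta_i$ in tier $i$. Its pilots need width $\sigma_{i+1}=\sigma_i/\delta_i$ and spacing $\delta_i$. Tier $i$ therefore has mass $\sigma_i/\delta_{i-1}$ and contributes $\sigma_i\delta_i/\delta_{i-1}$ to $\Lambda$. The contributions are equal when
$$\delta_{i-1}\delta_{i+1}=\delta_i^3 .$$
In the exponents, this is the recurrence satisfied by every second Fibonacci number. Appendix C constructs such a binning and proves that no arrangement does better.

## 6 CONCLUSION

Similarity between clusters removes the linear regret of costly adaptation only when traffic is uneven. We determined the minimax regret for every traffic distribution and metric, up to logarithmic factors, and found the best binning of a one-dimensional score.

The gains require many clusters, since $\Lambda\ge\max_kp_k\ge1/K$. We assume independent arrivals and a known metric that compares curves at equal numbers of updates. Theorem 4 compares each binning with its own oracle, so it optimizes regret and not total serving loss. We report no experiments. Removing the remaining logarithms and learning the metric online are open.

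## A LOWER BOUND PROOFS

We average over independent random bits, as in Assouad's method. Since each $\mathrm{Reg}_k$ is nonnegative, we may discard clusters and events. The chain rule for relative entropy and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, can be found in Lattimore & Szepesvári (2020).

### A.1 The Cost of Deciding Late

For $x\ge100$, put $\tau=\lfloor x/20\rfloor\ge x/25$ and $G_x=\{k:x\le H_k<2x\}$. Give each cluster $j$ the curve
$$M_j(n)=1-\min\Big\{\frac n{2\tau},\ \frac12+h_j\Big\},\qquad 0\le h_j\le\frac12. \tag{1}$$
The instance belongs to $\mathcal C_d$ whenever $|h_i-h_j|\le d(i,j)$ for all $i,j$.

For $k\in G_x$ we have $H_k/50\le\tau\le H_k/20$. The advantage at which $\tau$ updates break even is
$$a_k=\frac{c\tau}{H_k-\tau}\in\Big[\frac c{49},\frac c{19}\Big].$$

**Lemma 1.** *Let $k\in G_x$, $10/H_k\le\varepsilon\le c/400$ and $w=\lceil\varepsilon H_k\rceil$. Suppose $|T_k-H_k|\le\varepsilon H_k$, and let $Z$ count the updates among the first $w$ requests of cluster $k$.*

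1. *If $h_k=0$ and $\ell_k=\frac12+a_k-\varepsilon$, then $\mathrm{Reg}_k\ge cZ/101$.*
2. *If $h_k\le2\varepsilon$ and $\ell_k+h_k=\frac12+a_k+\varepsilon$, then $\mathrm{Reg}_k\ge c(w-Z)/101$.*

*Proof.* Drop the subscript $k$ except on $T_k$, and let $N$ be the learner's total number of updates on this cluster. In both cases $\ell<3/4$, so $g(n)=0$ for $n\le\tau/2$. Also $w\le1.1\varepsilon H\le\tau/2$.

*Case 1.* We have $V^\star\ge0$ and $V\le v(N)$. If $g(N)=0$, then $v(N)=-cN\le-cZ$.

If $g(N)>0$, then $v(N)\le v(\tau)$. For $N\ge\tau$ this holds because $g$ is constant. For $N<\tau$ it follows from
$$v(N)-v(\tau)=(\tau-N)\Big(g(\tau)+c-\frac{T_k-N}{2\tau}\Big)$$
and $T_k-N\ge0.9H\ge18\tau$. Finally,
$$v(\tau)=(T_k-H)a-(T_k-\tau)\varepsilon\le\frac{\varepsilon H}{19}-0.9\,\varepsilon H\le-\frac w2\le-\frac Z2 .$$

*Case 2.* The curve reaches its plateau at $\tau'=\lceil\tau(1+2h)\rceil$, where $g(\tau')=a+\varepsilon$. We have $\tau'-\tau\le4\varepsilon\tau+1\le0.3\varepsilon H$ and $T_k-\tau'\ge0.9H$. Thus
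$$V^\star\ge v(\tau')=(T_k-\tau')\varepsilon+(T_k-H)a-(\tau'-\tau)(a+c)\ge\Big(0.9-\frac7{19}\Big)\varepsilon H\ge\frac w3 .$$
If $v(N)\le0$, the regret is at least $w/3$.

Otherwise $N>\tau/2$ and $g(N)>cN/T_k\ge c/101$. Among the first $w$ requests, the $w-Z$ that are not updates have no positive saving. Hence
$$V\le v(N)-(w-Z)g(N)\le V^\star-\frac{c(w-Z)}{101}.\qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* Put $x_1=(100/c)^3$.

*Small clusters.* Let $M_k\equiv1/2$, and draw each $\ell_k$ independently and uniformly from $\{0,1\}$. The oracle pays $\min\{\ell_k,1/2\}$ per round, and no action pays less. On a cluster's first request, every action has expected excess loss at least $1/4$. Therefore
$$\mathcal R\ge\frac14\sum_k\mathbb P(T_k\ge1)\ge\frac18\sum_k\min\{H_k,1\},$$
which gives $\sum_{k:H_k<x_1}H_k\le8x_1\mathcal R$.

*One volume range.* Fix $y\ge x_1$ and use (1) at scale $y$, with every $h_j=0$. Put $\varepsilon=y^{-1/3}/4$. For $k\in G_y$, let $\ell_k=\frac12+a_k\pm\varepsilon$ with independent uniform signs. Set $\ell_j=1/2$ elsewhere.

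Fix $k\in G_y$. The conditions on $\varepsilon$ in Lemma 1 hold. Since $\varepsilon^2H_k\ge2$, Chebyshev's inequality gives $|T_k-H_k|\le\varepsilon H_k$ with probability at least $1/2$.

Condition on such an arrival sequence and on the other signs. Before $Z$ is determined, the sign of cluster $k$ affects at most $w$ observations, shifting each mean by $2\varepsilon$. The relative entropy between the two laws is at most $2\varepsilon^2w\le4.4\,\varepsilon^3y<1/2$. Their total variation distance is thus at most $1/2$, so
$$\mathbb E_-[Z]+\mathbb E_+[w-Z]\ge w/2.$$
Lemma 1 gives $\mathbb E\,\mathrm{Reg}_k=\Omega(\varepsilon H_k)$ after removing the conditioning. Summing over $k$ yields $\sum_{k\in G_y}H_k=O(y^{1/3}\mathcal R)$.

Sum this bound over $y=2^lx_1\le x$ with $l\ge0$, and add the small clusters. □

### A.3 Proof of Theorem 2

*Proof.* Define
$$\mu(j)=\min_i\{d(i,j)+x/H_i\}.$$
This function is 1-Lipschitz with respect to $d$ and satisfies $\mu(j)\le x/H_j$. For $k\in G_x$ it also satisfies $\lambda_k/2\le\mu(k)\le\lambda_k$.

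For $k\in G_x$, let $\delta_k\le1$ be the power of two with $\mu(k)\in[\delta_k,2\delta_k)$, and put $\varepsilon_k=c\delta_k/400$. Then $\lambda_k=O(\varepsilon_k)$, so it suffices to show that $\sum_{k\in G_x}\varepsilon_kH_k=O(\mathcal R)$.

Clusters with $\varepsilon_k<H_k^{-1/3}$ contribute $O(\mathcal R)$, by Theorem 1 applied at $2x$. Split the others into three groups according to $\log_2\delta_k$ modulo 3, and fix one group $G$. Each $k\in G$ has $\varepsilon_k^2H_k\ge400$ and $\varepsilon_kH_k\ge400^2$.

*Instances.* For each distinct value $\delta$ in $\{\delta_k:k\in G\}$, draw an independent uniform bit $b_\delta\in\{0,1\}$ and set
$$\psi_\delta(z)=\big[\delta/2-\operatorname{dist}(z,[\delta,2\delta])\big]_+ .$$
This function is 1-Lipschitz and positive only on $(\delta/2,5\delta/2)$. Distinct values of $\delta$ differ by a factor of at least 8, so these intervals are disjoint. Use (1) with
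$$h_j=\frac c{100}\sum_\delta b_\delta\,\psi_\delta(\mu(j)).$$
The sum equals its largest term, so it is 1-Lipschitz and the instance lies in $\mathcal C_d$.

Set $\ell_k=\frac12+a_k-\varepsilon_k$ for $k\in G$ and $\ell_j=1/2$ elsewhere. For $k\in G$ we have $h_k=2\varepsilon_kb_{\delta_k}$. The two values of $b_{\delta_k}$ therefore give the two cases of Lemma 1.

*No pilot arrives in time.* Fix $k\in G$, write $\delta=\delta_k$, and put $t_0=\lfloor\delta T/100\rfloor$. The bit $b_\delta$ affects $M_j(n)$ only if $n>\tau$ and $\mu(j)>\delta/2$. Every such $j$ has $H_j<2x/\delta$, so
$$\mathbb EA_j(t_0)\le x/50\le\tau/2.$$
The Chernoff bound gives $\mathbb P(A_j(t_0)\ge\tau)\le e^{-\tau/6}\le1/(4K)$.

With $w=\lceil\varepsilon_kH_k\rceil$, we also have $\mathbb EA_k(t_0)\ge4\varepsilon_kH_k-1\ge2w$. By Chebyshev's inequality,
$$\mathbb P(A_k(t_0)<w)\le\frac2w,\qquad \mathbb P(|T_k-H_k|>\varepsilon_kH_k)\le\frac1{400}.$$
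With probability at least $1/2$, none of these exceptional events occurs.

Condition on such an arrival sequence and on the other bits. The first $t_0$ rounds have the same law under both values of $b_\delta$, and they determine $Z$. By Lemma 1, the conditional regret on cluster $k$, averaged over $b_\delta$, is at least $cw/202$. Hence
$$\mathcal R\ge\frac c{404}\sum_{k\in G}\varepsilon_kH_k .$$
Adding the three groups completes the proof. □

### A.4 Proof of Corollary 1

*Proof.* Cluster $k$ contributes at most $2H_k$ to $T\Lambda+S$. Put $x_0=150\log(4K)$. By Theorem 1, the clusters with $H_k\le x_0$ contribute $O(x_0^{1/3}\mathcal R)$. By Theorems 1 and 2, each $G_x$ with $x\ge x_0$ contributes $O(\mathcal R)$.

The interval $[T/K^2,T]$ meets $O(\log 2K)$ dyadic ranges. The clusters with volume in that interval therefore contribute $O(\mathcal R\log 2K)$.

All remaining clusters contribute at most $2T/K$. This is at most twice the contribution of the busiest cluster, which has lag 1 and volume at least $T/K$. □

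## B ALGORITHM ANALYSIS

### B.1 Confidence Event

We may draw the noise in advance, with a separate sequence for each cluster and each type of observation. Let $\mathcal E$ be the event that both of the following hold:

- $|A_k(t)-p_kt|\le\sqrt{\iota p_kt}$ whenever $p_kt\ge\iota$.
- Among the first $T$ terms of each cluster's $L$, $m$ and validation sequences, every block of $r$ consecutive noise terms has an average of magnitude at most $\sqrt{\iota/r}$.

Chernoff and Gaussian tail bounds give
$$\mathbb P(\mathcal E^c)\le2KTe^{-\iota/3}+6KT^2e^{-\iota/2}\le8/T.$$
Put $u_k=(\iota/H_k)^{1/3}$ and $e_k=\lambda_k+u_k$. The next three lemmas hold on $\mathcal E$.

### B.2 Calibration Analysis

**Lemma 2.** *For every cluster that finishes calibration, $\widehat\ell_k$ and $\widehat M_k$ are within $2t_k/T$ of $\ell_k$ and $M_k(0)$. If $u_k\le1/100$, then*
$$0.9\,p_kt\le A_k(t)\le1.1\,p_kt\qquad\text{for }t\ge u_kT/3, \tag{2}$$
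*and*
$$\frac{u_k}2\le\frac{t_k}T\le2u_k,\qquad \omega_k\le3u_kH_k,\qquad|\widehat T_k-T_k|\le2u_kH_k,\qquad T_k,\widehat T_k\in\Big[\frac{H_k}2,2H_k\Big].$$

*Proof.* Each sample mean uses at least $\omega_k/4$ observations, and $\omega_k\ge\iota(T/t_k)^2$. This proves the first claim.

If $u_k\le1/100$, then $u_kT\ge u_kH_k=\iota/u_k^2\ge10^4\iota$, which gives (2). The stopping condition is monotone in $t$. By (2), it fails at $\lfloor u_kT/2\rfloor$ and holds at $\lfloor2u_kT\rfloor$. The bounds on $t_k$ and $\omega_k$ follow. Finally,
$$|\widehat T_k-H_k|\le\sqrt{\iota H_kT/t_k}\le\sqrt2\,u_kH_k,\qquad|T_k-H_k|\le\sqrt{\iota H_k}\le0.1\,u_kH_k .\qquad\square$$

### B.3 Scouting Analysis

**Lemma 3.** *If $e_k\le1/100$, cluster $k$ commits by round $12e_kT$.*

*Proof.* Let $j$ attain the minimum defining $\lambda_k$. Then $d(j,k)\le e_k$ and $H_j\ge H_k/e_k\ge100H_k$. In particular $u_j\le u_k$. Lemma 2 gives $t_j,t_k\le2e_kT$ and $\widehat T_j\ge\widehat T_k$. Put $t'=\lfloor10e_kT\rfloor\ge9e_kT$.

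Suppose $j$ has not committed by round $t'$. It has then trained on all its requests in $(t_j,t']$. By (2),
$$n_j\ge A_j(t')-A_j(t_j)\ge(8.1-2.2)\,e_kH_j\ge2H_k\ge\widehat T_k .$$
Since $d(j,k)\le t'/T$, cluster $k$ commits by round $t'$.

Otherwise $j$ has committed with a pilot $i$ satisfying $d(i,j)\le10e_k$ and $n_i\ge\widehat T_j\ge\widehat T_k$. Then $d(i,k)\le11e_k$, so $k$ commits by round $\lceil11e_kT\rceil\le12e_kT$. □

### B.4 Commitment Analysis

**Lemma 4.** *If $e_k\le1/100$, then $\mathrm{Reg}_k\le430\,e_kH_k$.*

*Proof.* Suppose $k$ commits in round $t$ with pilot $j$. Put $b=A_k(t)$, $D=|\widehat T_k-T_k|$ and $\eta=8t/T$. Lemmas 2 and 3 give
$$b\le14e_kH_k,\qquad D\le2e_kH_k,\qquad \eta\le96e_k.$$

*Estimation.* Both clusters have finished calibration by round $t$. Each of $\widehat\ell_k$, $\widehat M_k$ and $\widehat M_j$ therefore has error at most $2t/T$. The average noise in a window and the distance $d(j,k)$ are each at most $t/T$. By monotonicity, every grid point $n$ satisfies
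$$\ell_k-M_k\big([n-\omega_k]_+\big)-\eta\ \le\ \widetilde g(n)\ \le\ \ell_k-M_k(n)+\eta. \tag{3}$$

*The learner's saving.* Each of the first $b$ requests saves at least $-1$. Afterwards there are at most $\widehat N$ updates and at least $T_k-b-\widehat N$ other requests. Each of the latter saves at least $\widehat g(\widehat N)-\eta$. For action $m$ this follows from (3) and $n_k\ge\widehat N$. For action $L$ it holds because $\widehat g(\widehat N)=0$. Thus
$$V_k\ge\widehat v(\widehat N)-2b-D-\eta T_k .$$

*The oracle's saving.* Let $N^\star$ maximize $v_k$, and let $n$ be the least multiple of $\omega_k$ with $n\ge N^\star+\omega_k$. Then $n<N^\star+2\omega_k$. If $n\le\widehat T_k$, (3) gives $\widehat g(n)\ge g_k(N^\star)-\eta$, and comparing $\widehat N$ with $n$ yields
$$\widehat v(\widehat N)\ge V_k^\star-D-4\omega_k-\eta\widehat T_k .$$
If $n>\widehat T_k$, the same inequality holds because $V_k^\star\le T_k-N^\star\le D+2\omega_k$ and $\widehat v(\widehat N)\ge\widehat v(0)\ge0$.

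Together these give
$$\mathrm{Reg}_k\le2b+2D+4\omega_k+\eta(T_k+\widehat T_k)\le430\,e_kH_k.\qquad\square$$

### B.5 Proof of Theorem 3

*Proof.* Apply Lemma 4 to clusters with $e_k\le1/100$. Every other cluster has expected regret at most $2H_k\le200H_k\min\{1,e_k\}$. The event $\mathcal E^c$ contributes at most $2T\cdot8/T=16$. Hence
$$\mathrm{Reg}(T)\le430\sum_kH_k\min\{1,e_k\}+16\le430\big(T\Lambda+\iota^{1/3}S\big)+16.$$
The constant is absorbed because $T\Lambda\ge T/K\ge1$. Corollary 1 supplies the matching lower bound, and its instances are linear-then-flat and convex. □

## C PROOF OF THEOREM 4

### C.1 Fibonacci Scales

For $s\in(0,1]$, define
$$\delta_i=s^{\mathrm{Fib}_{2(q-i)}/\mathrm{Fib}_{2q+2}}\quad(-1\le i\le q),\qquad\sigma_i=\frac s{\delta_0\cdots\delta_{i-1}}\quad(0\le i\le q).$$
The $\delta_i$ are nondecreasing, with $\delta_{-1}=s$, $\delta_0=s^\beta$ and $\delta_q=1$. The identity $\mathrm{Fib}_{n-2}+\mathrm{Fib}_{n+2}=3\,\mathrm{Fib}_n$ gives $\beta\ge1/3$ and $\delta_{i-1}\delta_{i+1}=\delta_i^3$. By induction,
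$$\frac{\sigma_i\delta_i}{\delta_{i-1}}=s^\beta\qquad(0\le i\le q). \tag{4}$$
In particular, $\sigma_i\le\delta_{i-1}$.

### C.2 Constructing the Bins

**Lemma 5.** *For every $s\in(0,1]$, there is a binning with at most $q+1$ distinct widths, all at least $s$, such that $\Lambda\le24s^\beta$.*

*Proof.* Let $r\ge0$ be the first index with $\delta_r\ge1/2$. For $0\le i\le r$, round $2^{-i}\sigma_i$ and $\delta_{i-1}$ up to powers of two, and call the results $x_i$ and $y_i$. Then
$$s\le x_0\le\dots\le x_r,\qquad x_i\le y_i\le1,\qquad x_0=y_0.$$

In each dyadic interval of length $y_i$, mark the leftmost subinterval of length $x_i$ as belonging to tier $i$. Tier 0 covers $[0,1]$. Dyadic intervals are nested or disjoint, so the maximal marked intervals form a binning. Assign each bin to a tier that marked it. The bins of tier $i$ have total width at most
$$x_i/y_i\le2^{1-i}\sigma_i/\delta_{i-1}.$$

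Consider a bin $k$ of tier $i<r$, and let $Q$ be the dyadic interval of length $y_{i+1}$ containing it. Let $j$ be the bin containing the interval marked in $Q$ at tier $i+1$. Bin $j$ cannot strictly contain $Q$, because $k$ is maximal. It therefore lies in $Q$, and
$$\lambda_k\le y_{i+1}+\frac{x_i}{x_{i+1}}\le2\delta_i+4\delta_i=6\delta_i.$$
In tier $r$ we have $\lambda_k\le1\le6\delta_r$. By (4), $\Lambda\le\sum_i12\cdot2^{-i}s^\beta\le24s^\beta$. □

### C.3 A Bound for Every Binning

**Lemma 6.** *Consider a binning with at most $q+1$ distinct widths. Suppose that*
$$\sum_{k:\,z\le p_k<2z}p_k\lambda_k\le\rho\qquad\text{for every }z\ge s_0 .$$
*Then the bins of width at least $s_0$ have total width at most $120\rho s_0^{-\beta}$.*

*Proof.* Summing the hypothesis over dyadic ranges gives, for $z\ge s_0$ and $\delta>0$,
$$\#\{k:p_k\ge z,\ \lambda_k\ge\delta\}\le\frac{2\rho}{z\delta}.$$
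Fix $s\in[s_0,1]$ and use the scales of Section C.1. Define
$$B_i=\{k:p_k\ge2^i\sigma_i,\ \lambda_k\ge\delta_i/2\}.$$
By (4), $|B_i|\le4\cdot2^{-i}\rho s^{-\beta}/\delta_{i-1}$.

*Following the pilots.* Start at a bin $k_0$ with width in $[s,2s)$. While $k_i\notin B_i$, let $k_{i+1}$ attain the minimum defining $\lambda_{k_i}$. Inductively $p_{k_i}\ge2^i\sigma_i$, so $k_i\notin B_i$ implies $\lambda_{k_i}<\delta_i/2$. Hence
$$d(k_i,k_{i+1})<\delta_i/2,\qquad p_{k_{i+1}}>2p_{k_i}/\delta_i,$$
which continues the induction. The widths increase strictly and take at most $q+1$ values. The chain therefore stops at some $i\le q$ with $k_i\in B_i$.

*Counting the starting bins.* Those that stop at $i=0$ have total width at most $2s|B_0|\le8\rho s^{-\beta}$.

If the chain stops at $i\ge1$, the midpoints of $k_0$ and $k_i$ are within $i\delta_{i-1}/2$ of each other. Bin $k_0$ does not contain the midpoint of $k_i$, so all of $k_0$ lies within $i\delta_{i-1}$ of that midpoint. These starting bins have total width at most
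$$2i\delta_{i-1}|B_i|\le8i\,2^{-i}\rho s^{-\beta}.$$

Summing over $i$ shows that the bins with width in $[s,2s)$ have total width at most $24\rho s^{-\beta}$. Now sum over $s=2^ls_0\le1$ with $l\ge0$, using $\beta\ge1/3$. □

### C.4 Completing the Proof

*Upper bound.* Apply Lemma 5 with
$$s=\max\big\{1/K,\ (\log T/T)^{1/(1+3\beta)}\big\}.$$
There are at most $K$ bins. Since every $H_k\ge sT$, we have $S\log^{1/3}T\le T(\log T/(sT))^{1/3}\le Ts^\beta$. Theorem 3 gives regret $O(Ts^\beta)$.

*Lower bound.* If $\sqrt T<150\log(4T)$, then $T$ is bounded by an absolute constant, and Theorem 1 with $x=T$ suffices. Otherwise fix an admissible binning, let $c_0$ be a constant valid in both Theorems 1 and 2, and put
$$\rho=\frac{\mathcal R}{c_0T},\qquad s_0=\max\Big\{\frac1{2K},\ T^{-1/(1+3\beta)}\Big\}.$$
Since $s_0T\ge\sqrt T\ge150\log(4K)$, Theorem 2 gives the hypothesis of Lemma 6.

It remains to account for bins narrower than $s_0$. If $s_0=1/(2K)$, their total width is at most $1/2$. Otherwise Theorem 1 bounds it by $\rho(s_0T)^{1/3}=\rho s_0^{-\beta}$. All widths sum to one, so
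$$1\le\tfrac12+121\rho s_0^{-\beta}.$$
Thus $\mathcal R=\Omega(Ts_0^\beta)$, as required.

*Unrestricted widths.* For $q\ge K$ the restriction on widths is vacuous, and no constant above depends on $q$. Letting $q\to\infty$ gives $\beta\to\varphi^{-2}$ and proves the last claim. □
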